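# When Does a Sparser Lattice Tell Us More? Information Bounds and Optimal Design for Final-State Epidemic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an epidemic on a graph whose final state corresponds to bond percolation, and of which only the set of infected sites is recorded. We obtain a formula for the Fisher information in this set. Its error per host vanishes with the transmission probability, uniformly over all graphs. It follows that, for weak contacts, no arrangement of hosts yields more than 0.6476… units of information per host about the logarithm of the infection rate, which is the constant of Fisher's dilution assay. We then determine when sparsification improves on a complete lattice of high dimension. Removing bonds helps exactly when the reproduction number exceeds 2, and removing sites exactly when it exceeds 2.7878…. A plot with an intact centre and a thinned outer region is asymptotically optimal among all subgraphs.

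## I. Introduction

In many experiments on plant disease one sees which hosts were eventually infected, but neither when nor by whom. The experimenter can, however, choose how the hosts are arranged. If contacts are too few the epidemic fails, and if they are too many almost every host is infected. In both cases little is learnt.

Bejan, Gibson and Zachary [1] studied this problem for percolation on the square lattice. They introduced *inner-outer plots*, which have a complete centre and a sparsified periphery. By simulating three plots of side 11, they showed that such a plot can be more informative than the complete lattice. Two questions arise. How much information can the best arrangement of hosts give? And when does sparsification begin to pay?

Answers are available for special arrangements. In a dilution assay, hosts receive a prescribed dose and do not infect one another. The best dose is then about 1.59, and it gives 0.6476 units of information per host [2]. The same calculation underlies group testing in plant pathology [3]. Under homogeneous mixing, the precision of final-size estimators follows from the central limit theorem for the final size [4], and designs built from homogeneously mixing groups have been optimised in [5]. On a general graph the likelihood contains a sum over all connected spanning subgraphs of the infected set, which [1] handles by Markov chain Monte Carlo. We know of no earlier sharp bound on the information over all graphs, and of no threshold for sparsification.

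Our aim is to answer both questions when individual contacts are weak. The proofs use Sellke's thresholds [6], the Aizenman–Kesten–Newman method [7] as developed by Hutchcroft [8, 9], and the description of network reliability behind cluster popping [10, 11].

Section II sets out the model. Section III gives the formula for the information and the resulting bound, and Section IV applies it to lattice plots. The proofs are collected in the appendices.

## II. Epidemic model and percolation

### A. Model description

A *design* consists of $n$ *hosts*, a *source* $o$, and symmetric weights $w(u,v)\ge0$ on pairs of distinct sites. The bonds $uv$ are open independently, with probabilities $1-e^{-w(u,v)}$. The infected set $\mathcal C$ is the vertex set of the open cluster of $o$. This is the final state of an *SIR* epidemic with constant infectious periods [1]. Several inoculated sites may be merged into one source.

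We suppose that $w(u,v)\le\lambda$ whenever $u$ and $v$ are both hosts. Weights at the source are unrestricted. Percolation with parameter $p$ on a simple graph is the case in which every edge has weight $\lambda=-\log(1-p)$.

Write $w(A,B)=\sum_{u\in A,v\in B}w(u,v)$. The letter $K$ denotes an open cluster, and $K_v$ is the cluster of $v$. Sums over $v$ run over hosts unless stated otherwise. The letter $C$ denotes an absolute constant, which may change between occurrences.

### B. Incomplete observations and information

Only $\mathcal C$ is observed, as in scenario $\mathcal S1$ of [1]. Multiply all weights by a parameter $t$, and let $J$ be the Fisher information in $\mathcal C$ about $t$ at $t=1$. On a simple graph this is the information about $\log\lambda$. Maximising it is the same as maximising the information about $p$.

We use the functions
$$g(y)=\frac{y}{e^y-1},\qquad \varphi(y)=\frac{y^2}{e^y-1},\qquad \psi(y)=\frac{\varphi(y)}{1-e^{-y}},$$
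extended continuously to $y=0$. We have $\psi(0)=1$ and $\psi'/\psi=2/y-\coth(y/2)\in[-1,0]$. Hence $\psi$ is decreasing and 1-Lipschitz, and $y\psi'(y)$ is bounded.

A single trial with success probability $1-e^{-ty}$ has information $\varphi(y)$. The dilution constant is
$$\kappa=\max\varphi=\varphi(1.5936\ldots)=0.64761\ldots .$$

## III. Information in the infected set

### A. A formula valid on every graph

Call $x_v=w(v,\mathcal C)$ the *dose* of $v$. On a simple graph it is $\lambda$ times the number of infected neighbours of $v$. Put
$$\Psi=\mathbb E\sum_{v\in\mathcal C}\psi(x_v).$$

**Theorem III.1.** *For every design, $|J-\Psi|\le Cn\lambda^{1/7}$.*

Nothing is assumed about the degrees, the geometry, the distance from criticality, or the size of $n$ relative to $\lambda$.

The proof rests on three lemmas. The first bounds the excess information in terms of the contacts between $\mathcal C$ and the other clusters.

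**Lemma III.2.** *For every design, $J\le n$ and*
$$J\le\Psi+\mathbb E\sum_{K\ne\mathcal C}\min(1,\lambda|K|)\,\big[w(K,\mathcal C)+w(K,\mathcal C)^2\big].$$

To measure such contacts, consider percolation with weights $rw$, and count the cluster of the source as having infinite size. For $s=1,2,4,\dots$ let
$$M_j(s,r)=\mathbb E\sum w(K,K')^j,$$
where the sum is over unordered pairs of distinct clusters, the smaller of which has size in $[s,2s)$. Sums over $s$ always run over powers of two.

**Lemma III.3.** *We have $M_j(s,r)\le Cns^{j/2-1}$ for $j=1,2,4$ and $r\in[1/2,1]$. Moreover, $\int_0^1M_1(s,r)\,dr\le n/s$.*

Taking $j=r=1$ and summing over $s$ gives, for $0<\delta\le1$,
$$\mathbb E\sum_{K\neq\mathcal C}\min(1,\delta|K|)\,w(K,\mathcal C)\le Cn\sqrt\delta. \tag{1}$$
The bounds for $j=2$ are not summable in $s$, so these two lemmas do not directly give an upper bound on $J$. We shall apply them at slightly smaller weights, average over those weights, and restore the missing bonds one at a time.

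The lower bound comes from designs in which every host is exposed to the source.

**Lemma III.4.** *If $0<\delta\le1$ and $w(o,v)\ge\delta$ for every host $v$, then $|J-\Psi|\le64n\lambda/\delta^2$.*

The lemmas and the theorem are proved in Appendix A.

### B. The dilution bound

Let $X_v$ be the weight between $v$ and the set that would be infected if $v$ were deleted. Then $X_v\le x_v$ and $\mathbb P(v\in\mathcal C\mid X_v)=1-e^{-X_v}$. Therefore
$$\Psi\le\sum_v\mathbb E[\psi(X_v);\,v\in\mathcal C]=\sum_v\mathbb E\varphi(X_v)\le\kappa n. \tag{2}$$

**Corollary III.5.** *Every design has $J\le(\kappa+C\lambda^{1/7})n$.*

The dilution assay shows that $\kappa$ cannot be lowered.

The corollary also bounds the progressive Bayesian utility of [1], which is the mutual information between the parameter and $\mathcal C$. Let the prior $\pi$ of $\log\lambda$ be supported on $\lambda\le\lambda_0$ and have finite Fisher information $I(\pi)$. Efroimovich's inequality [13] then gives, on every simple graph with $n$ hosts,
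$$U_{\rm KL}\le{\rm Ent}\{\pi\}+\frac12\log\frac{(\kappa+C\lambda_0^{1/7})n+I(\pi)}{2\pi e}.$$

The error term cannot be omitted, because mutual infection can add information. Take $q=1-p=3/4$ and two adjacent hosts, each also adjacent to five inoculated sites. Neither host is infected with probability $q^{10}$, and a specified one alone with probability $q^6-q^{11}$. Direct calculation gives $J/2=0.64772\ldots>\kappa$.

## IV. Optimal designs

### A. Design space and inner-outer plots

Let $B_N$ be the box of odd side $N$ in $\mathbb L^d$, centred at the origin, and let the origin be the only inoculated site. A *plot* is a subgraph of $B_N$ containing the origin. It is *saturated* if it is obtained by removing sites only.

Fix the reproduction number $R>1$ and put $\lambda=R/(2d)$. Let $z_R$ be the positive root of $z=1-e^{-Rz}$, and set
$$F(R)=\varphi(Rz_R)=R^2z_R(1-z_R).$$
The function $F$ is largest at $R=2$, where it equals $\kappa$. The function $RF(R)$ is largest at the root
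$$R_*=2.7878\ldots\qquad\text{of}\qquad R(2-z_R)=3.$$

We use a randomised version of the inner-outer plots of [1]. An inner box $B_M$ is left intact. Outside it, sites are retained with probability $\rho$ and bonds with probability $\rho'$, all independently. The experimenter knows the resulting plot.

### B. Thresholds for sparsification

In this section $o(1)$ denotes a quantity for which $\lim_{d\to\infty}\limsup_{N\to\infty}|o(1)|=0$.

**Theorem IV.1.**

(i) *The complete plot has $J/N^d=z_RF(R)+o(1)$.*

(ii) *The maximum of $J/N^d$ over all plots is $z_RF(\min(R,2))+o(1)$. For $R>2$ it is attained, up to $o(1)$, by inner-outer plots with $\rho=1$ and $\rho'=2/R$.*

(iii) *If $R\le R_*$, the maximum of $J/N^d$ over saturated plots is $z_RF(R)+o(1)$. If $R>R_*$, there are saturated inner-outer plots, with $\rho=R_*/R$, for which*
$$J/N^d\ge z_R\frac{R_*F(R_*)}{R}-o(1),\qquad\text{and}\qquad \frac{R_*F(R_*)}{R}>F(R).$$

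To leading order, then, removing bonds helps exactly when $R>2$, and removing sites exactly when $R>R_*$. The factor $z_R$ is the probability that the epidemic takes off, and the intact centre serves to preserve it.

The theorem follows from Theorem III.1 and the next two lemmas.

**Lemma IV.2.** *Let $x=Rz_R$.*

(a) *Every plot has $\Psi\le\big(z_R\max_{[0,x]}\varphi+o(1)\big)N^d$.*

(b) *Fix $\mu\ge0$ such that*
$$f_\mu(y):=\varphi(y)+\mu\big(y-R(1-e^{-y})\big)\le\varphi(x)\quad\text{for all }y\in[0,x]. \tag{3}$$
*Then every saturated plot with $n$ hosts has*
$$\Psi\le z_R\big[n\varphi(x)+\mu x(N^d-n)\big]+o(1)N^d.$$

*The error terms are uniform in the plot.*

**Lemma IV.3.** *If $R'=\rho\rho'R>1$, there are inner-outer plots with parameters $\rho,\rho'$ for which $\Psi\ge\big(\rho z_RF(R')-o(1)\big)N^d$.*

The proofs are in Appendix B.

### C. Example

The table gives the limiting information per site of the box.

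| $R$ | Complete plot | Best saturated plot | Best plot |
|---|---|---|---|
| 2 | 0.516 | 0.516 | 0.516 |
| 2.5 | 0.535 | 0.535 | 0.578 |
| 5 | 0.172 | at least 0.302 | 0.643 |
| 8 | 0.022 | at least 0.190 | 0.647 |

At $R=8$, sparsification increases the information about thirtyfold.

## V. Concluding comments

When contacts are weak, an epidemic on any graph carries essentially the information of a dilution assay whose doses are set by the epidemic itself. The purpose of sparsification is to bring these doses towards 1.59. Removing a site also removes an observation, which is why the threshold for sites is higher.

Theorem III.1 includes planar plots with a wide dispersal kernel. It gives no useful estimate for the nearest-neighbour square lattice, where the relevant values of $p$ are not small, and Theorem IV.1 concerns the limit of high dimension. We have not optimised the exponent $1/7$, nor determined the best saturated plot for $R>R_*$.

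## Appendix A: Proofs for Section III

### 1. Proof of Lemma III.2

Following Sellke [6], give the hosts independent exponential thresholds $T_v$ of rate $t$. Starting from $\{o\}$, add a host whenever its weight to the current set reaches its threshold. The final set has the law of $\mathcal C$.

At $t=1$ the score of the thresholds is $\sum_v(1-T_v)$. The score of $\mathcal C$ is its conditional expectation, so $J\le n$.

Let $h(y,T)$ equal $g(y)$ if $T\le y$, and $-y$ otherwise. This is the conditional mean of $1-T$ given whether $T\le y$. It has mean zero and variance $\varphi(y)$. Put $\xi_v=h(X_v,T_v)$.

The other thresholds determine $X_v$, and together with the indicator of $\{T_v\le X_v\}$ they determine $\mathcal C$. Hence $\mathbb E[1-T_v\mid\mathcal C]=\mathbb E[\xi_v\mid\mathcal C]$, and
$$J\le\mathbb E\Big(\sum_v\xi_v\Big)^2=\sum_v\mathbb E\varphi(X_v)+\sum_{u\ne v}\mathbb E\xi_u\xi_v. \tag{4}$$

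*Off-diagonal terms.* Condition on all thresholds except $T_u$ and $T_v$. Let $A$ be the infected set with both hosts deleted, and put $a_u=w(u,A)$, $a_v=w(v,A)$. Let $B$ be the additional infected set, including $u$, when $u$ is inoculated and $v$ remains deleted. Put $c_{uv}=w(v,B)$, and define $c_{vu}$ symmetrically.

Then $X_v=a_v+c_{uv}\mathbf 1\{T_u\le a_u\}$, so
$$\xi_v=h(a_v,T_v)+\mathbf 1\{T_u\le a_u\}\Delta_v,\qquad \Delta_v=h(a_v+c_{uv},T_v)-h(a_v,T_v).$$
Both $h(a_v,T_v)$ and $\Delta_v$ are centred functions of $T_v$. Three of the four terms in $\xi_u\xi_v$ therefore have conditional mean zero. The fourth has conditional mean $\beta_u\beta_v$, where
$$\beta_v=(1-e^{-a_v})\big[g(a_v)-g(a_v+c_{uv})\big].$$
Since $g$ decreases and $e^yg(y)$ increases, $0\le\beta_v\le a_ve^{-a_v}(1-e^{-c_{uv}})$. The inequality $2bc\le b^2+c^2$ now gives
$$\sum_{u\ne v}\mathbb E\xi_u\xi_v\le\sum_{u\ne v}\mathbb E\big[a_ua_ve^{-a_u-a_v}(1-e^{-c_{uv}})^2\big].$$

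By lack of memory, $(A,B)$ has the same law as in bond percolation, where $B$ is the cluster of $u$ after deleting $A\cup\{v\}$. There, given $(A,B)$, the probability that $u$ and $v$ lie in a common cluster $K\ne\mathcal C$ is $e^{-a_u-a_v}(1-e^{-c_{uv}})$. On that event $A=\mathcal C$ and $c_{uv}\le\lambda|K|$. Thus
$$\sum_{u\ne v}\mathbb E\xi_u\xi_v\le\mathbb E\sum_{K\ne\mathcal C}\min(1,\lambda|K|)\sum_{u,v\in K,\ u\ne v}x_ux_v. \tag{5}$$

*Diagonal terms.* In bond percolation, let $A$ now be the infected set with $v$ deleted, and let $B$ be the cluster of $v$ after deleting $A$. Given $(A,B)$, with probability $e^{-X_v}$ we have $\mathcal C=A$ and $K_v=B$. Otherwise $\mathcal C=A\cup B$.

Using $|\psi'|\le\psi$ and $\varphi(y)\le e^{-y}(y+y^2)$, we obtain
$$\begin{aligned}\mathbb E\varphi(X_v)-\mathbb E[\psi(x_v);v\in\mathcal C]&=\mathbb E\big[(1-e^{-X_v})\{\psi(X_v)-\psi(X_v+w(v,B))\}\big]\\&\le\mathbb E[\varphi(X_v)\min(1,\lambda|B|)]\\&\le\mathbb E[(x_v+x_v^2)\min(1,\lambda|K_v|);\,v\notin\mathcal C].\end{aligned}$$
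Sum over $v$ and combine with (4) and (5). ∎

### 2. Proof of Lemma III.3

The comparison of two explorations below is due to Hutchcroft [9], and the random set $S$ plays the part of the ghost field in [8]. For the first assertion we may take $r=1$, after rescaling the weights.

Fix a set $S\ni o$, and let $\mathcal C_S$ be the union of the clusters meeting it. Explore $K_v$ by repeatedly testing the first untested bond, in a fixed order, that leads from a discovered site to an undiscovered one. To test a bond of weight $w$, run a unit-rate exponential clock until it rings or time $w$ has elapsed. The bond is open if the clock rings.

Placed end to end, and extended independently after the exploration ends, these clocks form a Poisson process with points $\Gamma_1<\Gamma_2<\cdots$. Put $\Gamma_0=0$. If $|K_v|=k$, the total time $\tau$ spent lies in $[\Gamma_{k-1},\Gamma_k]$. Doob's inequality gives
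$$\mathbb E\big[(\tau-|K_v|)^4;\,|K_v|<2s\big]\le\mathbb E\Big(1+\max_{i\le2s}|\Gamma_i-i|\Big)^4\le Cs^2.$$

Conditionally on $\mathcal C_S$, with $v\notin\mathcal C_S$, the same bound holds for the time $\tau'$ spent exploring $K_v$ after deleting $\mathcal C_S$. The two explorations make the same tests, except that the first also tests the closed bonds from $K_v$ to $\mathcal C_S$. So $\tau-\tau'=w(K_v,\mathcal C_S)$, and for $j=1,2,4$,
$$\mathbb E\big[w(K_v,\mathcal C_S)^j;\ v\notin\mathcal C_S,\ |K_v|<2s\big]\le Cs^{j/2}. \tag{6}$$

Now put each host in $S$ independently with probability $1/(2s)$. For a cluster $K$ of size in $[s,2s)$, let $b(K)$ be its total weight to the other clusters of size at least $s$. The set $S$ misses $K$ with probability at least $1/4$. Independently, it meets any given one of those other clusters with probability at least $1/3$. Hence
$$b(K)\le12\,\mathbb E_S\big[w(K,\mathcal C_S)\mathbf 1\{K\cap S=\emptyset\}\big].$$
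By Jensen's inequality and (6),
$$M_j(s,1)\le\frac1s\sum_v\mathbb E\big[b(K_v)^j;\ o\notin K_v,\ s\le|K_v|<2s\big]\le Cns^{j/2-1}.$$

For the second assertion, let $r$ increase from 0. Clusters $K,K'$ then merge at rate $w(K,K')$. So $\int_0^1M_1(s,r)\,dr$ is at most the expected number of mergers between two clusters of size at least $s$. Each such merger lowers the number of these clusters by one. Apart from that of the source, at most $n/s$ of them are ever created, since each creation uses at least $s$ new hosts. ∎

### 3. Proof of Lemma III.4

Fix $A\ni o$ and write $x_v=w(v,A)$. The likelihood of $A$ is $e^{-tw(A,A^c)}Q(t)$, where $Q(t)$ is the probability that the open bonds inside $A$ connect it. Put
$$Z(t)=Q(t)\Big/\prod_{v\in A\setminus\{o\}}(1-e^{-tx_v}).$$
Minus the second derivative of the log-likelihood at $t=1$ is $\sum_{v\in A}\psi(x_v)-(\log Z)''(1)$. It therefore suffices to prove that $|(\log Z)''(1)|\le64n\lambda/\delta^2$ for every $A$.

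*An expansion of $Z$.* As in [10, 11], replace each bond by two independent arcs. This preserves the law of the set reached from $o$. Then $Z(t)$ is the probability that all of $A$ is reached, given that every host of $A$ has an incoming open arc.

For a set $B\subset A$ of at least two hosts, let $E_B$ be the event that $B$ is strongly connected and no open arc enters it. Under the conditioning, all of $A$ is reached exactly when no $E_B$ occurs. These events are independent for disjoint sets, and mutually exclusive for distinct intersecting sets. Inclusion–exclusion gives
$$Z(t)=\sum_{\mathcal B}\prod_{B\in\mathcal B}(-q_B(t)),\qquad q_B(t)=\frac{e^{-tw(B,A\setminus B)}\sigma_B(t)}{\prod_{v\in B}(1-e^{-tx_v})}. \tag{7}$$
Here $\mathcal B$ runs over families of disjoint sets, and $\sigma_B(t)$ is the probability that $B$ is strongly connected. The identity extends analytically to $\operatorname{Re}t>0$.

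*Comparison with a real model.* Let $|t-1|\le\sqrt\delta/4$ and $\tau=\operatorname{Re}t\ge3/4$. For $y\ge0$,
$$1-e^{-\tau y}\le|1-e^{-ty}|\le(|t|/\tau)(1-e^{-\tau y}).$$
Strong connectivity of $B$ can be decided by a forward and a backward search from one site. These test only arcs that would discover a new site, never retest an arc, and find at most $2|B|$ open arcs. Summing over their successful runs gives
$$|\sigma_B(t)|\le(|t|/\tau)^{2|B|}\sigma_B(\tau).$$

Let a star denote the model at parameter $\tau$ in which every $w(o,v)$ is reduced by $\delta/2$. Then $q_B(\tau)\le e^{-\tau\delta|B|/2}q_B^*$. Since $(|t|/\tau)^2\le1+\delta/9\le e^{\tau\delta/2}$, we get $|q_B(t)|\le q_B^*$.

We now use a standard induction (see [12]). Let $Z_{\mathcal S}$ be the sum (7) restricted to sets from a collection $\mathcal S$. The number $Z^*_{\mathcal S}$ is the probability that no $E_B$ with $B\in\mathcal S$ occurs. It is positive, because all arcs from $o$ may be open.

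For $B\in\mathcal S$, let $\mathcal S'=\mathcal S\setminus\{B\}$, and let $\mathcal S''$ consist of the members disjoint from $B$. Then
$$Z_{\mathcal S}/Z_{\mathcal S'}=1-\zeta,\qquad \zeta=q_BZ_{\mathcal S''}/Z_{\mathcal S'}.$$
The last ratio is a product of factors $(1-\zeta)^{-1}$ belonging to smaller collections. By induction, therefore, $|\zeta|\le\zeta^*<1$. As $|\log(1-\zeta)|\le-\log(1-\zeta^*)$, the function $\log Z$ is analytic on the disc, and $|\log Z(t)|\le-\log Z^*$.

*A bound on $Z^*$.* Generate the arcs by exponential clocks. Given that $v$ has an incoming open arc, the first one comes from $u$ with probability $P(v,u)=w^*(u,v)/w^*(v,A)$. Let $P_0$ be the restriction of $P$ to hosts.

By the matrix-tree theorem, the first arcs form a tree rooted at $o$ with probability $\det(I-P_0)$. So $Z^*\ge\det(I-P_0)$. For hosts $u,v$ we have $P(u,v)\le(2\lambda/\delta)P(u,o)$, whence
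$$-\log Z^*\le\sum_{k\ge1}\frac{\operatorname{tr}P_0^k}{k}\le\frac{2\lambda}{\delta}\sum_v\sum_{k\ge1}\sum_uP_0^{k-1}(v,u)P(u,o)\le\frac{2n\lambda}{\delta}.$$
In the last step, the sum over $k$ and $u$ is the probability that the chain $P$ started at $v$ ever reaches $o$. Cauchy's estimate on the disc of radius $\sqrt\delta/4$ completes the proof. ∎

### 4. Proof of Theorem III.1

Since $J,\Psi\in[0,n]$, we may assume that $\lambda$ is small. We use the chain rule for Fisher information, and the fact that a function of the data carries no more information than the data.

**Lower bound.** Add an extra bond of weight $\delta$ from $o$ to each host, also scaled by $t$. Let $\mathcal U$ be the new infected set, and put $\mathcal C'=\mathcal U\setminus\mathcal C$.

Given $\mathcal C$, the set $\mathcal C'$ consists of the infected hosts of a design on the remaining hosts, with all source weights equal to $\delta$. Thus $J$ plus the expected information of this design is at least the information in $\mathcal U$. Apply Lemma III.4 to both:
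$$\begin{aligned}J&\ge\mathbb E\Big[\sum_{v\in\mathcal U}\psi(\delta+w(v,\mathcal U))-\sum_{v\in\mathcal C'}\psi(\delta+w(v,\mathcal C'))\Big]-\frac{128n\lambda}{\delta^2}\\&\ge\Psi-\delta n-2\,\mathbb Ew(\mathcal C,\mathcal C')-\frac{128n\lambda}{\delta^2}.\end{aligned}$$
A cluster $K\ne\mathcal C$ belongs to $\mathcal C'$ with probability at most $\min(1,\delta|K|)$. So (1) gives $\mathbb Ew(\mathcal C,\mathcal C')\le Cn\sqrt\delta$. With $\delta=\lambda^{2/5}$ we obtain $J\ge\Psi-Cn\lambda^{1/5}$.

**Upper bound.** Put $\varepsilon=\lambda^{1/6}$, and let $m$ be a power of two in $[\varepsilon^{-5},2\varepsilon^{-5})$. Fix $r\in[1-\varepsilon,1]$. Split each bond into independent *strong* and *weak* bonds, of weights $rw$ and $(1-r)w$.

We reveal $\mathcal C$ as a union of strong clusters. First reveal the vertex set $K_0$ of the strong cluster of $o$. Once $K_0,\dots,K_{i-1}$ are known, proceed as follows.

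1. Test, one at a time, the untested weak bonds leaving their union, until an open one is found. If there is none, the union is $\mathcal C$ and we stop.
2. Let $K_i$ be the strong cluster of the site just reached. Explore it among the remaining hosts by testing strong bonds to undiscovered sites, until it is exhausted or $m$ sites have been found.
3. In the latter case, reveal the whole vertex set $K_i$ in one step.

Then $J$ is at most the expected sum of the conditional informations of all these steps.

A test of weight $y$ has information $\varphi(y)\le1-e^{-y}$, which is its probability of success. We may therefore charge 1 to each host found by a test.

When $K_i$ is revealed in one step, the conditional experiment is itself a design. Its source is the part of $K_i$ already found, and its bonds are the untested strong bonds from that part to the remaining hosts and among those hosts. Lemma III.2 charges $\psi(\tilde x_v)$ to each newly revealed host, where
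$$\tilde x_v\ge r\,w(v,K_i)-m\lambda,$$
and adds an error term. The same applies to $K_0$.

*The charges.* For $v\in K_i$ put $b_v=w(v,\mathcal C\setminus K_i)$. A host revealed in one step has $\tilde x_v\ge rx_v-b_v-m\lambda$. Its charge is thus at most $\psi(x_v)+C\varepsilon+b_v+m\lambda$.

A host found by a test has $x_v\le\lambda|K_i|+b_v$, so its charge satisfies $1\le\psi(x_v)+\lambda|K_i|+b_v$. Each $K_i$ contains at most $m$ such hosts. The expected total charge is therefore at most
$$\Psi+Cn(\varepsilon+m\lambda)+\mathbb E\sum_{v\in\mathcal C}b_v .$$

Let $W(r)$ be the expected total weight $w$ between distinct clusters at parameter $r$. Pairs counted by the $b_v$ lie in different strong clusters but in the same full cluster, so $\mathbb E\sum b_v\le2(W(r)-W(1))$. A merger of $K,K'$ occurs at rate $w(K,K')$ and lowers the total weight between clusters by $w(K,K')$. Hence $-W'(r)=\sum_sM_2(s,r)$.

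*The error terms.* These involve pairs of strong clusters in which the revealed cluster contains $o$ or at least $m$ hosts. Each pair occurs at most once. If the smaller size lies in $[s,2s)$ with $s<m$, the factor $\min(1,\lambda|K|)$ is at most $2\lambda s$.

By Lemma III.3, these pairs contribute at most $Cnm\lambda$ in total. The linear terms with $s\ge m$ contribute at most $Cn/\sqrt m$. Both quantities are $O(n\varepsilon)$.

Write $\bar M_j(s)$ for the average of $M_j(s,\cdot)$ over $[1-\varepsilon,1]$. We have shown that, for every $r$ in this interval,
$$J\le\Psi+Cn\varepsilon+2\varepsilon\sum_s\bar M_2(s)+\sum_{s\ge m}M_2(s,r). \tag{8}$$

*Averaging.* Neither $J$ nor $\Psi$ depends on $r$, so we may average (8) over $r$. Lemma III.3 gives $\bar M_1(s)\le n/(s\varepsilon)$, $\bar M_2(s)\le Cn$ and $\bar M_4(s)\le Cns$. Hölder's inequality gives $\bar M_2\le\bar M_1^{2/3}\bar M_4^{1/3}$. Thus
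$$\bar M_2(s)\le Cn\min\{1,(s\varepsilon^2)^{-1/3}\}.$$
It follows that
$$J\le\Psi+Cn\big[\varepsilon\log(1/\varepsilon)+(m\varepsilon^2)^{-1/3}\big]\le\Psi+Cn\lambda^{1/7}.\qquad∎$$

## Appendix B: Proofs for Section IV

### 1. Preliminaries

We use three published facts about percolation on $\mathbb L^d$.

* **(P1)** Let the parameter be asymptotic to $\gamma/(2d)$, with $\gamma>1$. As $d\to\infty$, the percolation probability of the bond model tends to $z_\gamma$. So does that of the site model, conditioned on the origin being occupied [14].
* **(P2)** In independent bond, site or mixed percolation there is almost surely at most one infinite cluster [7, 15].
* **(P3)** Consider supercritical site percolation with percolation probability $\theta$, and fix $\eta>0$. With probability tending to one as $N\to\infty$, the box $B_N$ contains exactly one cluster of diameter at least $N/4$, and this cluster has at least $(\theta-\eta)N^d$ sites [16].

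Let $\omega$ be percolation on the complete lattice. Obtain $\omega'$ from it by retaining sites with probability $\rho$ and bonds with probability $\rho'$ throughout $\mathbb L^d$. For $m\ge2$, let $Y_v$ be $\lambda$ times the number of neighbours $u$ of $v$ such that $uv$ is retained and the $\omega'$-cluster of $u$ has at least $m$ sites.

We claim that, for every $\eta>0$ and every sufficiently large fixed $m$,
$$\lim_{d\to\infty}\mathbb P(Y_v>R'z_{R'}+\eta)=0. \tag{9}$$

Let $\zeta_m$ be the probability that a Poisson$(R')$ branching process has total size at least $m$. Then $\zeta_m\downarrow z_{R'}$.

Take distinct neighbours $u_1,\dots,u_k$ of $v$, and explore their clusters in turn, up to $m$ sites each. In each exploration avoid $v$, the other $u_j$, and all sites found earlier. Check whether a site is retained only when a retained open bond reaches it. Given the past, an exploration from a retained site is dominated by a branching process with ${\rm Bin}(2d,\rho\rho'p)$ offspring.

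An exploration can miss part of a cluster before reaching $m$ sites only if an untested bond joining two of the at most $km+1$ sites involved is open. This has probability at most $(km+1)^2p$. Hence $\limsup_d\mathbb EY_v^k\le(R'\zeta_m)^k$ for each $k$, and Markov's inequality with large $k$ gives (9).

### 2. Proof of Lemma IV.2

Take $\rho=\rho'=1$ above, and realise percolation on the plot as a restriction of $\omega$. For every $v\in B_N$, removed or not, let $y_v\le R$ be $\lambda$ times its number of lattice neighbours in $\mathcal C$.

If the $\omega$-cluster of the origin has fewer than $m$ sites, then $y_v\le\lambda m$. The contrary event has probability at most $\zeta_m+o(1)$, and on it $y_v\le Y_v$.

Now let $f$ be continuous, with $f(0)=0$, and let $X$ be any variable with $0\le X\le y_v$. Using (9), and letting $m\to\infty$ and $\eta\to0$ after $d\to\infty$, we obtain
$$\mathbb Ef(X)\le z_R\max_{[0,x]}f+o(1), \tag{10}$$
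uniformly in $v$ and in the plot. Part (a) follows from (2) and (10).

For (b), the identity $\mathbb P(v\in\mathcal C)=\mathbb E(1-e^{-X_v})$ and (2) give
$$\Psi\le\sum_v\mathbb Ef_\mu(X_v)+\mu\Big[R\,\mathbb E|\mathcal C|-\sum_v\mathbb EX_v\Big].$$
By (3) and (10), the first sum is at most $n(z_R\varphi(x)+o(1))$.

Counting the bonds at infected sites gives $R|\mathcal C|\le\sum_{v\in B_N}y_v+o(1)N^d$, the error coming from the boundary of the box. By (10), each removed site contributes at most $z_Rx+o(1)$ in expectation. Each host contributes $y_v=x_v$, because the plot is saturated.

It remains to compare $x_v$ with $X_v$. In the notation used for the diagonal terms in Appendix A.1,
$$\mathbb E(x_v-X_v)=\mathbb E[(1-e^{-X_v})w(v,B)]\le Re^R\,\mathbb E[x_v\min(1,\lambda|K_v|);\,v\notin\mathcal C].$$
By (1), the sum over $v$ is at most $CRe^Rn\sqrt\lambda$. This proves (b). ∎

### 3. Proof of Lemma IV.3

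Grow an $\omega'$-cluster, but examine each new site only once, along the first bond by which it is approached. This produces a cluster of site percolation, with parameter $\rho\rho'p$, inside the $\omega'$-cluster. By (P1), this site model is supercritical for large $d$, and the infinite $\omega'$-cluster $\mathcal I$ satisfies
$$\mathbb P(0\in\mathcal I)\ge\rho z_{R'}-o(1). \tag{11}$$

Fix such a $d$. For odd $L$, let $\mathcal D$ be the union of the $\omega'$-clusters in $B_N$ that meet $B_L$. We first show that $\mathcal D$ contains all but a vanishing fraction of $\mathcal I\cap B_N$ as $N\to\infty$, outside an event whose probability tends to zero as $L\to\infty$.

By the same exploration, $\mathcal D$ dominates the corresponding union in the site model. With probability tending to one as $L\to\infty$, the infinite site cluster meets $B_L$. By (P3), that union then contains all but a vanishing fraction of its sites in $B_N$. By the ergodic theorem, $\mathcal D$ therefore meets $v+B_k$ for all but a fraction of the sites $v\in B_N$, and this fraction tends to zero as $N\to\infty$ and then $k\to\infty$.

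Suppose that such a site $v$ lies in $\mathcal I\setminus\mathcal D$, and that $v+B_l\subset B_N\setminus B_L$, where $l>k$. Then $v+B_l$ contains two distinct clusters joining $v+B_k$ to its boundary. By (P2), the probability of this tends to zero as $l\to\infty$ with $k$ fixed. This proves the assertion about $\mathcal D$.

Next choose the inner box $B_M$. By (P2), with probability tending to one as $M\to\infty$, all sites of $B_L$ in the infinite $\omega$-cluster are joined within $B_M$. If the origin is among them, the infected set of the inner-outer plot contains $\mathcal D\cap\mathcal I$. Conversely, $\mathcal C\setminus\mathcal I$ lies in the union of $B_M$ and the finite $\omega'$-clusters adjacent to it, a finite set that does not depend on $N$.

By (P1), we can thus choose $L$ and $M$, depending on $d$, so that with probability at least $z_R-o(1)$ the sets $\mathcal C$ and $\mathcal I\cap B_N$ differ in a vanishing fraction of the box. The dose that a site $v$ receives from $\mathcal I$ through retained bonds is at most $Y_v$. Since $\psi$ decreases, the ergodic theorem shows that the average of $\Psi/N^d$ over the thinning is at least
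$$z_R\,\mathbb E[\psi(Y_0);\,0\in\mathcal I]-o(1).$$
By (9) and (11), and since $\eta$ is arbitrary, this is at least
$$z_R\,\rho z_{R'}\psi(R'z_{R'})-o(1)=\rho z_RF(R')-o(1).$$
Some realisation of the thinning does at least as well as the average. ∎

### 4. Proof of Theorem IV.1

By Theorem III.1 we may replace $J$ by $\Psi$.

Put $\bar g(y)=y+g(y)$ and $c(y)=g(y)+\bar g(y)=y\coth(y/2)$. Both functions increase, and $c$ is convex with $c(0)=2$. We have
$$\psi=g\bar g,\qquad\varphi'=g\,(2-\bar g),\qquad(y\psi)'=\psi\,(3-c).$$
For $x=Rz_R$ we also have $\bar g(x)=R$, $c(x)=R(2-z_R)$ and $x\psi(x)=RF(R)$. Hence $F(R)$ increases up to $R=2$ and then strictly decreases. Likewise $RF(R)$ increases up to $R=R_*$ and then strictly decreases.

(i) The function $y-R(1-e^{-y})$ is negative on $(0,x)$ and vanishes with positive slope at $x$. Also $\varphi(y)<\varphi(x)$ near $y=0$. So (3) holds for all large $\mu$. Lemma IV.2(b), with $n=N^d-1$, gives the upper bound. Lemma IV.3, with $\rho=\rho'=1$, gives the lower bound.

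(ii) Use Lemma IV.2(a), and Lemma IV.3 with $\rho=1$ and $\rho'=\min(1,2/R)$.

(iii) For $R>R_*$, use Lemma IV.3 with $\rho=R_*/R$ and $\rho'=1$.

For $R\le R_*$, take $\mu=g(x)$. Then $\mu x=\varphi(x)$, so the bound in Lemma IV.2(b) is $(z_RF(R)+o(1))N^d$, whatever the value of $n$. It remains to verify (3).

We have $f_\mu(x)=\varphi(x)$ and $f_\mu'(x)=g(x)(3-c(x))\ge0$. It therefore suffices to show that $f_\mu$ is concave on $[0,x]$. For $0<y\le x$,
$$f_\mu''(y)=\varphi''(y)+\psi(x)e^{-y}\le\varphi''(y)+g(y)^2=\frac{g(y)}{y}D(y),$$
where
$$D=(2-\bar g)^2-g^2-2(1-\psi)=(c-1)^2+1-2y-2g^2.$$

If $\bar g(y)\le2$, then $0\le2-\bar g\le g$ because $c\ge2$. The first expression gives $D\le0$.

Otherwise $y$ lies between $1.5936\ldots$, where $\bar g=2$, and $2.5756\ldots$, where $c=3$. The convex function $(c-1)^2+1-2y$ takes the values $-0.20\ldots$ and $-0.15\ldots$ at these two points. The second expression therefore gives $D<0$ between them. ∎
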